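# Vertex Separators and Polynomial Bounds on Stealthy Attacks in Noisy Distributed Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributed control system is generically immune to perfect attacks by $p$ nodes exactly when every vertex separator between an agent and the observers has at least $p$ vertices. This criterion does not say how much damage an attack can do while hiding in noise. We bound that damage for directed networks of $n$ scalar agents with unit Gaussian process and sensor noise.

If all separators have size at least $C_0p\log n$, then any stable distributed controller of gain $\Gamma$ can be run on every second step of a periodic, local, linear law with memory. Under this law, the state deviation caused by $p$ nodes is at most $O(n^3+n\Gamma)$ times the bias they produce in the $\chi^2$ detector, with delay $O(n^2)$. The adversary may know the entire law. If gains are instead drawn at random and announced when drawn, separators of size $p$ are necessary and sufficient for a polynomial bound in mean square, provided the controller keeps a polynomial gain when up to $p$ agents are pinned.

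Constant gains can be exponentially worse. We construct networks whose separators have size at least $n^c$ on which every stable weight matrix with equal diagonal entries lets two nodes achieve a ratio exceeding $2^{n^c}$.

## I. Introduction

The security of a distributed control system (DCS) is often certified from its communication graph. Such certificates are attractive because a graph is easy to inspect and to design. However, they show only that an attack has a nonzero effect on the measurements. A detector works in noise, and an effect that is exponentially small in the size of the network is of no use to it. An operator needs to know how far the state can be moved before an alarm is raised.

Connectivity conditions for detecting malicious agents were established in [2], [3], and their relation to structural left invertibility in [4]. Weerakkody, Liu, Son and Sinopoli [1] proved that almost all weights exclude perfect attacks by $p$ nodes if and only if every separator between an agent and the observers has size at least $p$. They used this to design minimal networks, and set aside attacks whose effect on the residues is small but nonzero. Zero dynamics attacks are treated in [5], and [6] surveys the area. These conditions are qualitative.

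A second line of work measures the impact of stealthy attacks on a given system, through the output-to-output gain [7] or the Kullback–Leibler divergence [8]. For consensus-type networks, [9] relates finiteness of the impact to dominating sets. For positive networks and nonnegative attacks, [10] relates the impact to Katz centrality through a semidefinite program. Time variation has been used as a defense, with secret dynamics in [11] and with switching topologies in [12]. In controllability, an exponential gap between structural and quantitative guarantees is well known [13]. We know of no earlier result deriving a polynomial bound on attack impact from connectivity for general networks.

This article proves three results.

1. Separators of size $C_0p\log n$ suffice for a polynomial bound under a fixed, publicly known, periodic law with memory (Theorem 6). The law executes any prescribed stable controller on even steps. The bound covers all attack signals, including those that grow without limit.
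2. With publicly announced random gains, the condition of [1] is exactly the condition for a polynomial bound in mean square (Theorem 7). Here the controller must keep a polynomial gain when up to $p$ agents are pinned.
3. For constant gains with equal self-weights, even separators of size $n^c$ do not prevent two nodes from achieving a ratio of $2^{n^c}$ (Theorem 8).

Several tools are borrowed. Packings of connected dominating sets in undirected graphs appear in [14], [15]. Our directed packing lemma adapts the spider method of [16], its dual analysis in [17], and its directed form in [18]. Random sign sketches come from [19], and hashes have been used against Byzantine nodes in network coding [20]. The difficulty in the present setting is that the signals carrying the sketches are themselves noisy states that can be attacked. They must therefore be sketched as well, and the resulting feedback loop must be stable.

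Sections II and III give the system and attack models. Section IV proves the two positive results, and Section V proves the lower bound. Section VI treats a platoon, and Section VII concludes.

## II. System Model

We use the graph model of [1]. There are $n\ge4$ agents, forming a set $\mathcal X$, and $m$ observers. Each observer measures one agent, and no agent has two observers. An edge $(u,v)$ between agents means that $v$ receives the state of $u$. Every agent has a self loop, and $N_v^I$ is the set of incoming neighbors of $v$.

Add a vertex $o$ with an edge from every observer. A *separator* is a set of agents and observers that, for some agent $v$ outside it, meets every path from $v$ to $o$. If all separators have size at least $k$, Menger's theorem gives $k$ internally disjoint paths from each agent to $o$.

A *local law* is an update rule of the form
$$
x_v(t+1)=\sum_{u\in N_v^I}\sum_{s\le t}a_{vu}(t,s)\,x_u(s)+w_v(t),\qquad y(t)=Cx(t)+\nu(t). \tag{1}
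$$
Here $x(t)=0$ for $t\le0$, the matrix $C$ selects the observed agents, and all entries of $w$ and $\nu$ are independent $\mathcal N(0,1)$ variables. Known reference inputs may be added without changing any result. We consider three kinds of law.

* A *constant* law is $x(t+1)=Ax(t)+w(t)$, as in [1].
* A *periodic* law has deterministic coefficients that are unchanged when $t$ and $s$ are both shifted by the period.
* A *publicly randomized* law has coefficients determined by coin tosses. Each toss is independent of the noise and of everything that precedes it. It is announced to the detector and the adversary when it is made.

Let $A$ be a stable matrix supported on the graph. A law *runs* $A$ if
$$
x(2t+2)=Ax(2t)+w(2t+1). \tag{2}
$$
The gain of $A$ is $\Gamma=\max_{|z|=1}\|(zI-A)^{-1}\|$.

For a set $F$ of agents, let $A_F$ be $A$ with the rows in $F$ set to zero. This is the controller with the agents in $F$ pinned. Let $\Gamma_p$ be the largest gain of $A_F$ over $|F|\le p$, with $\Gamma_p=\infty$ if one of these matrices is unstable. If $A$ is entrywise nonnegative, comparison of Neumann series gives $\Gamma_p=\Gamma$.

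The centralized detector knows the coefficients. It computes the Kalman innovations $r(t)$ of $y$, with covariances $\mathcal P_t$, and raises an alarm when $r(t)^T\mathcal P_t^{-1}r(t)>\eta$.

## III. Attack Model

### A. Attack Description

The adversary controls a fixed set $F$ of at most $p$ agents and observers. It adds an arbitrary input $u^a$ to the updates of those agents and the measurements of those observers. As in [1], all outgoing neighbors of an agent receive the same state. The adversary knows the law and may observe all signals, but it cannot foresee coin tosses.

We write $\Delta x,\Delta y,\Delta r$ for the differences between the attacked and nominal systems, driven by the same noise and coefficients. The evidence available to the detector by time $T$ is
$$
\mathcal D_T=\sum_{t\le T}\Delta r(t)^T\mathcal P_t^{-1}\Delta r(t)=\Delta y^T\Sigma^{-1}\Delta y .
$$
In the last expression the outputs up to time $T$ are stacked, and $\Sigma$ is their nominal covariance given the coefficients. For a deterministic law and attack, $\mathcal D_T$ is twice the Kullback–Leibler divergence between the attacked and nominal outputs.

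**Definition 1.** A law is *$(p,\kappa,\tau)$-secure* if every attack on at most $p$ nodes satisfies
$$
\sum_{t\le T}\|\Delta x(t)\|^2\le\kappa^2\,\mathcal D_{T+\tau}\qquad\text{for all }T .
$$
A randomized law is *$(p,\kappa,\tau)$-secure in mean square* if this holds with expectations on both sides.

### B. Conditions for Stealth

**Remark 2.** Suppose that a law is $(p,\kappa,\tau)$-secure and an attack never triggers the alarm. Each term of $\mathcal D_T$ is then at most $2\eta+2r(t)^T\mathcal P_t^{-1}r(t)$, where $r$ is the nominal residue. By the law of large numbers, almost surely
$$
\limsup_{T\to\infty}\frac1T\sum_{t\le T}\|\Delta x(t)\|^2\le2\kappa^2(\eta+m).
$$

Write the stacked nominal output as $y=\mathcal Lw+\nu$, so that $\Sigma=\mathcal L\mathcal L^T+I$. Then
$$
\mathcal D_T\le\|\Delta y\|^2,\qquad\text{and}\qquad \mathcal D_T\le\|u^a\|^2\ \text{ for attacks on agents only}. \tag{3}
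$$
In the other direction, every matrix $\Lambda$ satisfies
$$
\|\Lambda\,\Delta y\|\le\|\Lambda\Sigma^{1/2}\|\,\sqrt{\mathcal D_T}. \tag{4}
$$
The factor $\|\Lambda\Sigma^{1/2}\|$ is the operator norm of the map $(w,\nu)\mapsto\Lambda y$.

**Remark 3.** Polynomial dependence on $n$ and $\Gamma$ cannot be avoided in general. The values of $\mathcal D_{T+\tau}$ for the $nT$ unit impulses at agents before time $T$ sum to at most $\operatorname{tr}(\mathcal L^T\Sigma^{-1}\mathcal L)\le m(T+\tau+1)$. Hence $\kappa\ge\sqrt{n/m}$ whenever $p\ge1$. By (3), a law that runs $A$ also has $\kappa\ge\Gamma/\sqrt n$.

## IV. Vertex Separators and Polynomial Security

We use the odd time steps to carry linear sketches of the recent history of the network to the observers.

### A. Channels

**Definition 4.** A *channel* is a directed forest on some of the agents, with edges pointing toward its roots, all of which are observed. The channel *audits* a specified set of agents. Each audited agent has one designated outgoing neighbor in the forest, called its *auditor*. A channel is *clean* for $F$ if $F$ contains none of its agents and none of the observers of its roots.

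**Lemma 5.** Suppose that all separators have size at least $k\ge2$. For any $R$, one can find $R$ channels in time polynomial in $n$ and $R$, each auditing all agents, such that every agent belongs to at most
$$
\log_2n+\frac{3R(1+\ln n)}{k-1}
$$
of them.

*Proof.* We first show that for any positive costs $c_u$ there is one such channel of total cost at most $q\,c(\mathcal X)$, where $q=2(1+\ln n)/(k-1)$.

Ignore self loops. Let $d(v,u)$ be the least total cost of the interior vertices of a walk from $v$ to $u$ with at least one edge. Place one token on each agent, and allow two moves.

* Walk a token from $v$ to an observed agent $u$ and remove it. The price is $d(v,u)+c_u$.
* Walk $j\ge2$ tokens from $v_1,\dots,v_j$ to an agent $u$ and merge them into one. The price is $c_u+\sum_id(v_i,u)$.

Suppose that $b$ tokens remain, and let $\pi$ be the least price per participating token among all moves. For a token at $v$ and $0\le\theta<\pi$, consider the set
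$$
\{u:\ d(v,u)\le\theta<d(v,u)+c_u\}.
$$
Every walk $v,u_1,\dots,u_l$ with $l\ge1$ and $u_l$ observed has some $u_i$ in this set. Indeed, $d(v,u_1)=0$, $d(v,u_{i+1})\le d(v,u_i)+c_{u_i}$, and $d(v,u_l)+c_{u_l}\ge\pi$. At most one of the $k$ disjoint paths from $v$ to $o$ goes directly to an observer, so the set has at least $k-1$ elements. Integrating over $\theta$ gives
$$
(k-1)\pi\le\sum_u\min\{c_u,(\pi-d(v,u))_+\}.
$$

Sum this over the tokens. Each $u$ contributes at most $c_u$ in total. This is clear if at most one token has $d(v,u)<\pi$. Otherwise it follows because merging those tokens at $u$ costs at least $\pi$ per token. Therefore $\pi\le c(\mathcal X)/(b(k-1))$.

Repeatedly make the move that is cheapest per token. A move involving $j$ tokens reduces their number by at least $j/2$, so the total price is at most $q\,c(\mathcal X)$. Let $\mathcal B$ be the set of agents entered by tokens. Its cost is at most the total price. Every agent has an outgoing neighbor in $\mathcal B$, and every member of $\mathcal B$ reaches an observed agent within $\mathcal B$. A shortest path forest on $\mathcal B$ is the required channel.

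Now choose $R$ channels in succession, with $c_u=2^{j}$ when $u$ belongs to $j$ earlier channels. Each choice multiplies $c(\mathcal X)$ by at most $1+q$. Thus at the end $c_u\le n(1+q)^R$, which gives the stated bound. ∎

### B. The Audit Law

Fix $R$ channels such that each agent belongs to at most $n$ of them. The law consists of (2) together with
$$
x(2t+1)=x(2t)+c(t)+w(2t),
$$
where $c(t)$ is specified below. Put $s(t)=x(2t+1)-x(2t)$. Every outgoing neighbor of $v$ can compute $s_v(t)$.

*Frames and rounds.* Write $t=fn+l$ with $0\le l<n$, and call $f$ the frame and $l$ the slot. Each agent assigns a different slot to each channel containing it. Let $h(v,l)\le n-1$ be the depth of $v$ in the channel that uses its slot $l$, with $h(v,l)=0$ for an unused slot. The data of *round* $j$ are
$$
X(j)_{v,l}=x_v\big(2(jn+l)\big),\qquad S(j)_{v,l}=s_v\big((j-h(v,l))n+l\big).
$$
Let $Y(j)=(X(j),S(j))\in\mathbb R^M$, where $M=2n^2$. Let $Y_v(j)\in\mathbb R^{2n}$ be the part belonging to $v$.

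*Inputs.* For each channel $i$ and each agent $v$ that it audits, take a vector $g_{iv}\in\{\pm1\}^{2n}$. Fix $0<\varepsilon\le1/(2M)$. In unused slots, set $c=0$. In its slot for channel $i$ in round $j$, agent $u$ sets $c_u$ equal to the sum of

* the entries of $S(j)$ in the channel-$i$ slots of its children, and
* the numbers $\varepsilon\langle g_{iv},Y_v(j-n)\rangle$ for the agents $v$ whose auditor in channel $i$ is $u$.

All these quantities come from incoming neighbors of $u$ and from earlier frames, so this is a local law. The vectors $g_{iv}$ may depend on the round.

In matrix form,
$$
S(j)=U\big(\xi(j)+\varepsilon HY(j-n)\big). \tag{5}
$$
Here $\xi(j)$ collects the noise and attack inputs in the slots of round $j$, the matrix $H$ forms the inner products, and $U$ sums over subtrees. The matrix $U$ is block diagonal, with $0/1$ blocks of size at most $n$. Each audited agent has only one auditor per channel, so $UH$ has entries in $\{0,\pm1\}$. Hence
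$$
\|U\|\le n,\qquad\|UH\|\le M. \tag{6}
$$

Norms of sequences below are $\ell_2$ norms over an initial range of rounds. Without attack, (2), (5) and (6) give $\|Y\|\le(\Gamma+n)\|w\|+\frac12\|Y\|$. Thus the closed loop is stable, with
$$
\|Y\|\le2(n+\Gamma)\|w\|. \tag{7}
$$

*Readings.* Let $\rho_i(j)$ be the sum, over the roots of channel $i$, of the measured increments $y(2t+1)-y(2t)$ in their channel-$i$ slots of frame $j$. Let $g_i\in\mathbb R^M$ consist of the vectors $g_{iv}$, with zeros for agents not audited. Without attack,
$$
\rho_i(j)=\varepsilon\langle g_i,Y(j-n)\rangle+\text{a signed sum of at most }3n\text{ noise variables}. \tag{8}
$$
The signed sums for different pairs $(i,j)$ involve disjoint sets of variables. Under attack, every clean channel satisfies
$$
\Delta\rho_i(j+n)=\varepsilon\langle g_i,\Delta Y(j)\rangle. \tag{9}
$$

Finally, given $T$, put $J=\lfloor T/2n\rfloor+n-1$. Rounds $0,\dots,J$ determine all states up to time $T$, and
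$$
\sum_{t\le T}\|\Delta x(t)\|^2\le3\sum_{j\le J}\|\Delta Y(j)\|^2. \tag{10}
$$
The readings through round $J+n$ are available by time $T+4n^2$.

### C. Periodic Gains

**Theorem 6.** There is an absolute constant $C_0$ with the following property. Suppose that all separators have size at least $C_0p\log n$, and let $A$ be any stable matrix supported on the graph, with gain $\Gamma$. Then there is a local law of period $2n$ that runs $A$, satisfies (7), and is
$$
\big(p,\ C_0(n^3+n\Gamma),\ 4n^2\big)\text{-secure}.
$$
A randomized polynomial time algorithm finds such a law with probability at least $1-2^{-n}$.

*Proof.* Let $R=C_1pn$, where $C_1$ is a large integer constant. If $C_0$ is large enough, Lemma 5 gives $R$ channels that audit all agents, with each agent in at most $n$ of them. Choose the signs independently and uniformly, once, and use them in every round. Take $\varepsilon=M^{-3/2}/8$.

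Each compromised node spoils at most $n$ channels, so at least $R/2$ channels are clean for any $F$. Let $G_F$ be the matrix whose rows are the $g_i$ of those channels. Note that $\|G_F\|\le\sqrt{RM}$.

Let $E_F\subset\mathbb R^M$ be the space of pairs $(X,S)$ of the following form:

* $X$ is a trajectory of $A$ of length $n$, with arbitrary initial state and inputs supported on the agents of $F$;
* $S=U\xi$, where $\xi$ is supported on the slots of those agents.

Then $\dim E_F\le n+2pn\le3pn$. Neither $E_F$ nor the set of clean channels depends on the signs.

We use [21, Theorem 5.39]. It states that a $b\times d$ matrix with independent, isotropic, subgaussian rows has least singular value at least $\sqrt b-C'\sqrt d-\theta$ with probability at least $1-2e^{-c'\theta^2}$, where $C',c'>0$ depend only on the subgaussian norm. Apply it to $G_F$ in an orthonormal basis of $E_F$, with $\theta=\sqrt R/8$. Take a union bound over the at most $(2n+1)^p$ sets $F$. For large $C_1$, with probability at least $1-2^{-n}$,
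$$
\|G_FZ\|\ge\tfrac12\sqrt R\,\|Z\|\qquad\text{for all }F\text{ and all }Z\in E_F. \tag{11}
$$
Fix signs with this property.

Consider any attack on $F$, and put $Z(j)=(\Delta X(j),U\Delta\xi(j))$. This vector lies in $E_F$. Over rounds $0,\dots,J$, equations (5) and (6) give $\|\Delta Y-Z\|\le\varepsilon M\|\Delta Y\|$. Consequently
$$
\|G_F\Delta Y\|\ge\sqrt R\left(\frac{1-\varepsilon M}{2}-\varepsilon M^{3/2}\right)\|\Delta Y\|\ge\frac{\sqrt R}{4}\|\Delta Y\|.
$$
By (9), the readings through round $J+n$ satisfy $\|\Delta\rho\|\ge\varepsilon\sqrt R\,\|\Delta Y\|/4$.

By (7) and (8), the map from the noise to the nominal readings has norm at most $2\sqrt n+2\varepsilon\sqrt{RM}\,(n+\Gamma)$. Inequality (4) now yields
$$
\|\Delta Y\|\le\Big(64M^{3/2}\sqrt{n/R}+8\sqrt M\,(n+\Gamma)\Big)\sqrt{\mathcal D_{T+4n^2}} .
$$
Since $R\ge n$ and $M=2n^2$, the result follows from (10). ∎

Randomness is used here only to find the law. Once (11) holds, the law is deterministic, and the bound holds for every attack sequence.

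### D. Publicly Randomized Gains

If the signs are drawn after the data they sketch are fixed, one clean channel per compromised agent is enough. This removes the logarithm.

**Theorem 7.** Let $A$ be supported on the graph, with $\Gamma_p<\infty$.

1. If all separators have size at least $p$, there is a publicly randomized local law that runs $A$, satisfies (7), and is $\big(p,\ C_0n^2(n+\Gamma_p)^2,\ 4n^2\big)$-secure in mean square, for an absolute constant $C_0$.
2. If some separator has size less than $p$, then every local law, deterministic or publicly randomized, admits an attack on at most $p$ nodes with $\Delta y=0$ and $\Delta x\ne0$.

*Proof.* 1) For each agent $v$, fix $p$ internally disjoint paths to $o$. From each path $v,u_1,\dots,u_l,y,o$ with $l\ge1$, form the channel $u_1\to\dots\to u_l$. It audits only $v$, with auditor $u_1$. An agent belongs to at most one channel for each $v$, and so to at most $n$ in all.

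Take $\varepsilon=1/(2M)$. Draw the signs that sketch $Y(j)$ at the start of frame $j+1$. They are not needed earlier, and $\Delta Y(j)$ is already determined at that time.

Let $v\in F$ be an agent. The set $F\setminus\{v\}$ misses one of its $p$ paths. If that path gives a channel $i$, then the channel is clean, and (9) implies
$$
\mathbb E|\Delta\rho_i(j+n)|^2=\varepsilon^2\,\mathbb E\|\Delta Y_v(j)\|^2 .
$$
Otherwise $v$ has an uncompromised observer, whose output deviation $\Delta y_v$ satisfies $\|\Delta Y_v\|^2\le3\|\Delta y_v\|^2$. Each channel has a single root, so $\|\Delta\rho\|^2\le2\|\Delta y\|^2$. Writing $Y_F$ for the part of $Y$ belonging to compromised agents, we obtain
$$
\mathbb E\|\Delta Y_F\|^2\le3\varepsilon^{-2}\,\mathbb E\|\Delta y\|^2. \tag{12}
$$
Here $Y$ is taken through round $J$, and $y$ through time $T+4n^2$.

Next regard the deviations of compromised agents as inputs to the other agents. The definition of $\Gamma_p$ gives $\|\Delta X\|\le\Gamma_p\|\Delta X_F\|$. Deleting the incoming terms at compromised slots preserves the bounds (6), so $\|\Delta S\|\le n\|\Delta S_F\|+\frac12\|\Delta Y\|$. Hence
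$$
\|\Delta Y\|\le2(n+\Gamma_p)\|\Delta Y_F\|. \tag{13}
$$

Finally, (7) holds for every choice of signs, and it implies $\|\Sigma^{1/2}\|\le5(n+\Gamma)$. By (4),
$$
\|\Delta y\|^2\le25(n+\Gamma)^2\,\mathcal D_{T+4n^2}.
$$
Combining this with (10), (12), (13) and $\Gamma\le\Gamma_p$ proves the claim.

2) The attack is the one underlying the necessity argument in [1]. Let $Q$ separate $v$ from $o$, with $|Q|<p$, and compromise $Q\cup\{v\}$. Apply an impulse at $v$. At every step, let each member of $Q$ cancel the deviation in its own update or measurement. This uses only coefficients that have been announced. The deviation is then confined to vertices reachable from $v$ without meeting $Q$, so $\Delta y=0$. ∎

## V. Limits of Constant Gains

We now ask whether a careful choice of constant weights could replace the audit law. For agents with a common self-weight it cannot, even if the designer also chooses that self-weight.

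**Theorem 8.** There is an absolute constant $C_2$ such that, for every sufficiently large $k$, there is a network with $k$ observers and $n\le k^{C_2}$ agents having the following properties.

1. All separators have size at least $k$.
2. No constant law given by a stable matrix with equal diagonal entries is $(2,2^k,\tau)$-secure, for any $\tau$.

On these networks, almost all weights exclude perfect attacks by $k$ nodes [1], and Theorem 6 applies with $p$ of order $k/\log k$.

The network consists of $k$ arms. Signals from the center must travel forward along some arm. Signals from the end of an arm must be able to travel backward, since the observer of that arm may be compromised. We show that a segment that transmits backward must block forward transmission at some frequencies. We then find one frequency at which all arms are blocked.

### A. Construction

Set
$$
N=k^{14},\quad B=4kN^2,\quad L=B^6,\quad d=2LN,\quad K=5dk,\quad\lambda=4kLdK .
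$$
For $1\le\sigma\le K$ put $q_\sigma=dK+\sigma$. Let $\psi(t)=t+Bt^2$. For $e=(b,i,j)$ with $1\le b<N$ and $1\le i,j\le k$, define
$$
\ell(e)=B^6+B^4\psi(b)+B^2\psi(j)-\psi(i)\ \in[L,2L).
$$
As in Behrend's construction [22], convexity gives
$$
\ell(e_1)+\dots+\ell(e_h)=k\,\ell(e)\quad\Longrightarrow\quad h=k\ \text{ and }\ e_1=\dots=e_h=e. \tag{14}
$$
To see this, note that $h<2k$. The difference of the two sides is a polynomial in $B$ with integer coefficients of absolute value less than $B$, so every coefficient vanishes. Thus $h=k$, and each coordinate of the $e_s$ has the same mean and mean square as the corresponding coordinate of $e$. This proves (14). In particular, the numbers $\ell(e)$ are distinct.

Each arm contains a linearly ordered sequence of agents called *ports*, grouped into consecutive *hubs* of $k$ ports. It has one initial hub, then $K$ *segments* of $N$ hubs each, and one final hub. Its last port is observed.

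A *ladder* is a sequence of layers of $k$ agents, with all edges from each layer to the next. Each port $P$ has a forward delay $\phi(P)$, a backward delay $\beta(P)\ge\phi(P)\ge2$, and its own ladder of $\beta(P)-1$ layers. We add all edges

* from $P$ to the first layer;
* from layer $\phi(P)-1$ to the next port, if there is one;
* from the last layer to the ports of the preceding hub or, when $P$ is in an initial hub, to the first ports of all $k$ arms.

In segment $\sigma$, give port $i$ of hub $b$ the position $q_\sigma(bB^2+\psi(i))$. Forward delays within the segment are the differences of consecutive positions. For $1\le b<N$, port $j$ of hub $b+1$ has backward delay
$$
q_\sigma\big(B^6+B^4\psi(b)+(B^2-1)\psi(j)-B^2\big).
$$
All other forward delays are $2$, and all other backward delays are $\lambda$.

The *loop* $e=(b,i,j)$ goes forward from port $i$ of hub $b$ to port $j$ of hub $b+1$, and returns through the ladder of the latter port. Its length is $q_\sigma\ell(e)$.

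Let $n_1$ be the number of agents so far. Add one more ladder, the *tail*, with $n_1^3+1$ layers and no incoming edges. Its last layer has edges to the first ports of all arms. Finally, add the self loops. The total number of agents is polynomial in $k$.

Suppose that fewer than $k$ vertices are removed. Every layer and every hub retains a vertex, and one arm remains intact together with its observer. Any remaining agent can therefore follow ladders backward to the first port of that arm, and then travel forward to its observer. This proves part 1 of Theorem 8.

### B. Consequences of Security

For the rest of this section, suppose that $A=aI+A_1$ is stable and $(2,\kappa,\tau)$-secure, where $A_1$ has zero diagonal and $\kappa=2^k$. We write $\alpha\lesssim\alpha'$ for $\alpha\le2^{O(k)}\alpha'$, with an absolute implied constant. In particular, $n\lesssim1$.

Apply Definition 1 and (3) to finite energy inputs at an agent $v$, and let $T\to\infty$. The second compromised node may be any observer, which cancels its own deviation. By Parseval's identity, for $|z|=1$ the vector $x=(zI-A)^{-1}e_v$ satisfies
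$$
\|x\|\le\kappa,\qquad\|x\|\le\kappa\|C^-x\|, \tag{15}
$$
where $C^-$ is $C$ with any one row deleted. In particular, $\|(zI-A)^{-1}\|\le\sqrt n\,\kappa$.

**Lemma 9.** Let $|z|=1$, let $\Omega$ be a set of agents of which at most one is observed, and let $v\in\Omega$. There is a nonzero vector $x$ supported on $\Omega$ such that $(zI-A)x$ vanishes on $\Omega\setminus\{v\}$. Every such vector satisfies $\|x\|\lesssim\|\chi\|$, where the *leak* $\chi$ is the part of $Ax$ outside $\Omega$.

*Proof.* There are fewer equations than unknowns, so $x$ exists. The vector $x'=x+(zI-A)^{-1}\chi$ is a multiple of $(zI-A)^{-1}e_v$. Choose $C^-$ so that $C^-x=0$. Then (15) gives $\|x'\|\le\kappa\|(zI-A)^{-1}\chi\|$. Hence $\|x\|\le(1+\kappa)\sqrt n\,\kappa\|\chi\|$. ∎

*The self-weight is small.* A first-layer agent $v$ of the tail has no incoming edge except its self loop. Thus $a$ is an eigenvalue of $A$, and $|a|<1$. Put $t=n_1^3$. For $s\le t$, the vector $(zI-A)^{-1}e_v$ equals $A_1^se_v/(z-a)^{s+1}$ on layer $s+1$ of the tail. Taking $|z-a|=1-|a|$ in (15) gives $\|A_1^te_v\|\le\kappa(1-|a|)^t$.

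Now take $|z-a|=1+|a|$, and apply Lemma 9 to the restriction of $(zI-A)^{-1}e_v$ to the first $t$ layers. Its norm is at least $1/2$, and its leak has norm at most $\|A_1^te_v\|$. Thus $1\lesssim(1-|a|)^t$, which gives $|a|\le n_1^{-2}$ for large $k$.

*Change of variable.* Put $\hat A=A_1/(1+|a|)$ and $\omega=(1+|a|)/(z-a)$, so that $zI-A=(z-a)(I-\omega\hat A)$. If $|\omega|\le1$, then $|z|\ge1$. The maximum principle bounds $\|(I-\omega\hat A)^{-1}\|$ by $2\sqrt n\,\kappa$ on the unit disc. Cauchy's estimate then gives
$$
\|\hat A^s\|\le2\sqrt n\,\kappa\le3^k\qquad\text{for all }s\ge0. \tag{16}
$$
Call $\omega$ *admissible* if it corresponds to some $|z|=1$. There is an admissible $\omega$ of every argument, and each satisfies $1\le|\omega|^{n_1}\le1+6/n_1$.

*The port graph.* Eliminate the ladders. This leaves forward and backward edges between ports. An edge of delay $\delta$ has gain $\gamma\omega^\delta$, where its *weight* $\gamma$ is the sum of the $\hat A$-weights of the corresponding paths through the ladder.

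Let $f(P,P')$ be the product of the forward weights from $P$ to $P'$. The forward path is the unique shortest walk between these ports in the port graph. Therefore $f(P,P')$ is an entry of a power of $\hat A$, and $|f(P,P')|\lesssim1$. For the same reason, if $\omega$ is admissible and the equations of Lemma 9 hold on the ladder of $P$, then the values on that ladder and its contribution to the leak are $\lesssim|x_P|$.

Fix a segment $\sigma$ of an arm. Its simple cycles in the port graph are exactly its loops. Indeed, a cycle must use every forward edge between its first and last ports, so it closes with a single backward edge. Let $g_e$ be the product of the weights around loop $e$.

Consider a closed walk of length $kq_\sigma\ell(e)<\lambda$ from a port of $e$. It uses no edge of delay $\lambda$, so it stays in the segment and decomposes into loops. By (14), it is $e$ traversed $k$ times. Thus $g_e^k$ is an entry of a power of $\hat A$, and (16) yields
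$$
|g_e|\le3. \tag{17}
$$

Let $W_\sigma(\omega)$ be the matrix of edge gains among the ports of the segment. The cycle expansion of the determinant is
$$
D_\sigma(\omega):=\det(I-W_\sigma(\omega))=\sum_{\mathcal I}\ \prod_{e\in\mathcal I}\big(-g_e\,\omega^{q_\sigma\ell(e)}\big), \tag{18}
$$
where $\mathcal I$ ranges over families of loops with no port in common. Similarly, entry $(P,P')$ of the adjugate is a signed sum over simple paths from $P'$ to $P$, each accompanied by a family of disjoint loops avoiding it. Every term in these expansions has degree at most $n_1$ in $\omega$.

Loops with the same index $b$ share a port, so $D_\sigma$ has degree at most $d$ as a polynomial in $\omega^{q_\sigma}$. Let $\|D_\sigma\|\ge1$ be the Euclidean norm of its coefficients. If $\omega$ is admissible with argument $\theta$, then
$$
|D_\sigma(\omega)-D_\sigma(e^{\mathrm i\theta})|\le\frac{6\sqrt{n_1+1}}{n_1}\|D_\sigma\|\le\frac15\|D_\sigma\|. \tag{19}
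$$

### C. Every Segment Has a Stop Band

Let $f_\sigma$ be the product of the forward weights from the first port of segment $\sigma$ to its last. In isolation, the forward transfer function of the segment is a power of $\omega$ times $f_\sigma/D_\sigma(\omega)$.

**Lemma 10.** There is an absolute $c>0$ such that, for large $k$, every segment satisfies $|f_\sigma|\le2^{-ck^2}\|D_\sigma\|$.

*Proof.* **Case 1: $\sum_e|g_e|\ge(N-1)/4$.** We show that $\|D_\sigma\|$ is large. Regard $D_\sigma$ as a polynomial $\tilde D$ in $\zeta=\omega^{q_\sigma}$, and define $\varrho>0$ by $\varrho^L=1/(36k^2)$.

We first check that $\tilde D$ has no zero in $|\zeta|\le\varrho$, using the standard Dobrushin–Shearer induction (see [23]). Put $\delta=1/(6k^2)$. By (17), every loop has gain at most $\delta/2$ in this disc. Each loop meets fewer than $3k^2$ others. For a set $\mathcal J$ of loops, let $Z(\mathcal J)$ be the sum (18) restricted to subfamilies of $\mathcal J$. For $e\in\mathcal J$,
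$$
Z(\mathcal J)=Z(\mathcal J\setminus e)-g_e\zeta^{\ell(e)}Z(\mathcal J'),
$$
where $\mathcal J'$ omits $e$ and all loops meeting it. By induction on $|\mathcal J|$, we have $Z(\mathcal J)\neq0$ and $|Z(\mathcal J)/Z(\mathcal J\setminus e)-1|\le\delta$. The induction step uses $|Z(\mathcal J')/Z(\mathcal J\setminus e)|\le(1-\delta)^{-3k^2}\le2$.

Let $\mu=\ln\max_{|\zeta|=1}|\tilde D(\zeta)|$, which is positive because $\tilde D$ is nonconstant and $\tilde D(0)=1$. The function $h=\log\tilde D$ is analytic on $|\zeta|\le\varrho$, with $\operatorname{Re}h\le\mu$ and
$$
h(\zeta)=-\sum_eg_e\zeta^{\ell(e)}+O(\zeta^{2L}).
$$
The function $h/(2\mu-h)$ has modulus at most one on this disc, and it equals $h/(2\mu)+O(\zeta^{2L})$. The $\ell(e)$ are distinct and less than $2L$, so Parseval's identity gives
$$
\varrho^{4L}\sum_eg_e^2\le4\mu^2 .
$$
There are $(N-1)k^2$ loops, so $\sum_eg_e^2\ge(N-1)/(16k^2)$ by the Cauchy–Schwarz inequality. Hence
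$$
\mu\ge\frac{\sqrt{N-1}}{8k\,(36k^2)^2},
$$
which is at least a constant times $k^2$. Since $\|D_\sigma\|\ge e^\mu/\sqrt{d+1}$ and $|f_\sigma|\lesssim1$, the claim follows.

**Case 2: $\sum_e|g_e|<(N-1)/4$.** We show that $f_\sigma$ is small. By (19), there is an admissible $\omega$ with $|D_\sigma(\omega)|\ge1/2$. Let $\Omega$ consist of the ports from the start of this segment to the end of its arm, together with their ladders. Take a unit vector $x$ from Lemma 9, with $v$ the observed port.

The leak comes only from the ladders of the first hub of the segment. Some port $P$ of that hub therefore has $|x_P|\gtrsim1$. On the ports of the segment, $(I-W_\sigma)x$ is the inflow from the following hub. This inflow is supported on the last hub and has norm $\lesssim1$. By Cramer's rule, some port $P'$ of the last hub satisfies
$$
|\operatorname{adj}(I-W_\sigma)_{PP'}|\gtrsim1. \tag{20}
$$

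Add the forward path from $P$ to $P'$ to any term of this adjugate entry. The result is a circulation. It uses each backward edge at most once, and it uses at least one backward edge between every two consecutive hubs.

Flow conservation across the cuts between consecutive ports determines all forward multiplicities from the backward edges. The circulation is therefore the sum of the loops of its backward edges, and different terms give different sets of loops. Writing $s_b=\sum_{i,j}|g_{(b,i,j)}|$, we obtain
$$
\begin{aligned}
|f(P,P')|\,|\operatorname{adj}(I-W_\sigma)_{PP'}|
&\le2\prod_{b=1}^{N-1}\Big(\prod_{i,j}(1+|g_{(b,i,j)}|)-1\Big)\\
&\le2\prod_{b=1}^{N-1}s_be^{s_b}\ \le\ 2\left(\frac{e^{1/4}}4\right)^{N-1}.
\end{aligned}
$$
The factor $2$ accounts for the powers of $|\omega|$, and the last step uses the arithmetic–geometric mean inequality. With (20), this gives $|f_\sigma|\lesssim|f(P,P')|\lesssim3^{-N}$. Since $\|D_\sigma\|\ge1$, the claim follows. ∎

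*Proof of Theorem 8, part 2.* Fix an arm, let $\theta$ be uniform on $[0,2\pi)$, and put
$$
V_\sigma=|D_\sigma(e^{\mathrm i\theta})|^2/\|D_\sigma\|^2 .
$$
Then $\mathbb EV_\sigma=1$ and $0\le V_\sigma\le d+1$, so $\operatorname{Var}V_\sigma\le d$.

The nonzero Fourier frequencies of $V_\sigma$ are among $\pm jq_\sigma$ with $1\le j\le d$. If $jq_\sigma=j'q_{\sigma'}$, then $|j-j'|\,dK=|j'\sigma'-j\sigma|<dK$. This forces $j=j'$ and $\sigma=\sigma'$. The variables $V_\sigma$ are therefore uncorrelated, and Chebyshev's inequality gives
$$
\Pr\big[V_\sigma<\tfrac12\text{ for all }\sigma\big]\le\frac{4d}{K}<\frac1k .
$$
Hence there is one $\theta$ for which every arm has a segment with $V_\sigma\ge1/2$. Select such a segment in each arm, and let $\omega$ be admissible with argument $\theta$. By (19) and Lemma 10, each selected segment satisfies $|f_\sigma/D_\sigma(\omega)|\le2\cdot2^{-ck^2}$.

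Let $\Omega$ contain, in every arm, the ports up to the end of the selected segment and their ladders. It contains no observed agent. Take a unit vector $x$ from Lemma 9, with $v$ the first port of an arm.

A selected segment receives inflow only at its first port, and that inflow is $\lesssim1$. The value of $x$ at its last port is thus $\lesssim2^{-ck^2}$. The entire leak comes from the ladders of these last ports. Lemma 9 now gives $1\lesssim2^{-ck^2}$, which is false for large $k$. ∎

## VI. Example: Secure Platooning

Consider $n$ vehicles in a line. Each communicates with those at most $k$ positions away, and the last $k$ are observed. All separators have size at least $k$. Indeed, removing fewer than $k$ vertices leaves a vehicle among any $k$ consecutive ones, and leaves some observed vehicle together with its observer.

Let the tracking errors follow the predecessor rule
$$
x_i(t+1)=\tfrac12\big(x_i(t)+x_{i-1}(t)\big)+w_i(t),\qquad x_0=0 .
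$$
Its matrix is nonnegative, with $\Gamma_p=\Gamma\le2n$. An alternating input at the first vehicle is attenuated by a factor of three at each following vehicle. Used alone, this controller therefore has $\kappa\ge3^{n-k}/2$ against a single attacker.

Now run the same controller on even steps, with the same links and observers. Theorem 6 gives $\kappa=O(n^3)$ for $p\le k/(C_0\log n)$. Theorem 7 gives $\kappa=O(n^4)$ in mean square for every $p\le k$.

## VII. Conclusion

For local linear laws with memory, vertex separators control the damage that an attack can do in noise. A fixed periodic law gives a polynomial bound at a logarithmic cost in connectivity. Publicly randomized gains give a mean square bound at exactly the threshold of [1], for controllers that keep a polynomial gain under pinning. Constant gains with equal self-weights can fail exponentially even on highly connected networks.

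The positive results require the agents to store past states and to spend half of their time steps on auditing, and we have not optimized the exponents. Two questions remain open. The first is whether the logarithm in Theorem 6 is necessary. The second is whether Theorem 8 holds when every agent may choose a different self-weight.

## References

[1] S. Weerakkody, X. Liu, S. H. Son, and B. Sinopoli, "A graph theoretic characterization of perfect attackability and detection in distributed control systems," arXiv:1510.04712, 2015.

[2] S. Sundaram and C. N. Hadjicostis, "Distributed function calculation via linear iterative strategies in the presence of malicious agents," *IEEE Trans. Automatic Control*, 2011.

[3] F. Pasqualetti, A. Bicchi, and F. Bullo, "Consensus computation in unreliable networks: A system theoretic approach," *IEEE Trans. Automatic Control*, 2012.

[4] F. Pasqualetti, F. Dörfler, and F. Bullo, "Attack detection and identification in cyber-physical systems," *IEEE Trans. Automatic Control*, 2013.

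[5] S. Weerakkody, X. Liu, and B. Sinopoli, "Robust structural analysis and design of distributed control systems to prevent zero dynamics attacks," *IEEE CDC*, 2017.

[6] M. Pirani, A. Mitra, and S. Sundaram, "A survey of graph-theoretic approaches for analyzing the resilience of networked control systems," arXiv:2205.12498, 2022.

[7] A. Teixeira, H. Sandberg, and K. H. Johansson, "Strategic stealthy attacks: The output-to-output $\ell_2$-gain," *IEEE CDC*, 2015.

[8] C.-Z. Bai, F. Pasqualetti, and V. Gupta, "Data-injection attacks in stochastic control systems: Detectability and performance tradeoffs," *Automatica*, 2017.

[9] A. T. Nguyen, A. M. H. Teixeira, and A. Medvedev, "Security allocation in networked control systems under stealthy attacks," *IEEE Trans. Control of Network Systems*, 2025.

[10] A. T. Nguyen, S. C. Anand, and A. M. H. Teixeira, "Katz centrality-based security allocation in positive networks," arXiv:2608.05360, 2026.

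[11] S. Weerakkody and B. Sinopoli, "Detecting integrity attacks on control systems using a moving target approach," *IEEE CDC*, 2015.

[12] Y. Mao, E. Akyol, and Z. Zhang, "Strategic topology switching for security, Part II: Detection and switching topologies," arXiv:1711.11181, 2017.

[13] F. Pasqualetti, S. Zampieri, and F. Bullo, "Controllability metrics, limitations and algorithms for complex networks," *IEEE Trans. Control of Network Systems*, 2014.

[14] K. Censor-Hillel, M. Ghaffari, and F. Kuhn, "A new perspective on vertex connectivity," *SODA*, 2014.

[15] A. Ene, N. Korula, and A. Vakilian, "Connected domatic packings in node-capacitated graphs," arXiv:1305.4308, 2013.

[16] P. Klein and R. Ravi, "A nearly best-possible approximation algorithm for node-weighted Steiner trees," *J. Algorithms*, 1995.

[17] S. Guha, A. Moss, J. Naor, and B. Schieber, "Efficient recovery from power outage," *STOC*, 1999.

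[18] G. Calinescu, S. Kapoor, A. Olshevsky, and A. Zelikovsky, "Network lifetime and power assignment in ad hoc wireless networks," *ESA*, 2003.

[19] N. Alon, Y. Matias, and M. Szegedy, "The space complexity of approximating the frequency moments," *J. Computer and System Sciences*, 1999.

[20] T. Ho, B. Leong, R. Koetter, M. Médard, M. Effros, and D. Karger, "Byzantine modification detection in multicast networks with random network coding," *IEEE Trans. Information Theory*, 2008.

[21] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," in *Compressed Sensing: Theory and Applications*, Cambridge University Press, 2012.

[22] F. A. Behrend, "On sets of integers which contain no three terms in arithmetical progression," *Proc. National Academy of Sciences*, 1946.

[23] A. D. Scott and A. D. Sokal, "The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma," *J. Statistical Physics*, 2005.
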